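\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\newcommand{\uX}{\underline{X}}
\newcommand{\ux}{\underline{x}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathsf{T}}
\newcommand{\ksep}{\kappa_{\mathrm{sep}}}

\begin{document}
\title{Asymptotic Computation Capacity of a\\ Random Classical-Quantum MAC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On some classical-quantum multiple access channels, coset codes let the receiver compute a function of the sources faster than it can decode them. We prove converses, valid for all codes, which show that this gain is asymptotically absent from two natural ensembles of channels. A fixed number $K$ of senders have $N$ inputs each. The $d$-dimensional output states are drawn independently, and are then fixed and known to everyone. If the states are uniform over all density operators, $d\to\infty$ and $\log N=o(\log d)$, then with high probability the capacity for computing the sum of the messages is $(1-N^{-K})/(2K)+o(1)$ nats. Decoding every message attains this rate, whereas the cut-set bound is $(1-N^{-1})/2+o(1)$. If the states are uniformly random pure states and $N$ and $d$ grow polynomially in each other, then with high probability decoding is optimal within a factor $1+o(1)$ for any fixed function of independent sources that distinguishes the letters of each source. Both results follow from upper bounds that hold for every channel.
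\end{abstract}

\section{Introduction}

Holevo \cite{Hol98} and Schumacher and Westmoreland \cite{SW97} determined how fast messages can be sent over a classical-quantum (CQ) point-to-point (PTP) channel. Winter \cite{Win01} did the same for a CQ multiple access channel (MAC). In these theorems the receiver recovers everything that was sent. A receiver that needs only a function of the senders' data may be able to work at a higher rate.

Atif, Padakandla and Pradhan \cite{APP21} posed this computation problem for a CQ-MAC. Extending classical ideas of K\"orner and Marton \cite{KM79} and Nazer and Gastpar \cite{NG07}, they defined the \emph{message-sum capacity}, bounded it from below with nested coset codes, and treated other functions by embedding them in a field. On a channel that adds its inputs, such codes are $K$ times faster than decoding $K$ messages. Two questions remain. What is the capacity of a channel that was not built to add? Does a typical channel allow any gain over decoding, perhaps through codes that have not yet been found?

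Both questions call for a converse. The upper bound known to us for a general CQ-MAC is of cut-set type \cite{HV21}, and it does not register whether the channel suits the function. Nazer and Gastpar \cite{NG11} suggested that bounds reflecting this mismatch might exist. For classical channels, Khisti, Hern and Narayanan \cite{KHN12} improved the cut-set bound for a particular erasure MAC, and Sen, Lim and Kim \cite{SLK18} proved a converse restricted to random coset ensembles. Closest in spirit is the work of Karamchandani, Niesen and Diggavi \cite{KND12}. They showed, for deterministic classical MACs, that separation is essentially optimal for most pairs of target and channel functions. A statement about most target functions does not cover a prescribed one, such as the sum of two long messages.

We determine the capacity asymptotically for random channels, with no restriction on the code.
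\begin{itemize}
\item For channels drawn from Lebesgue measure, with output dimension $d\to\infty$ and input alphabets of size $N=d^{o(1)}$, the message-sum capacity is $(1-N^{-K})/(2K)+o(1)$ with high probability. The gain over decoding all messages tends to zero (Thm.~\ref{thm:sum}). The theorem also covers random classical channels with fixed input alphabets.
\item For random pure-state channels, with high probability, decoding is optimal up to an additive $O((\log\log Nd)^2)$ for every function of independent sources that distinguishes the letters of each source (Thm.~\ref{thm:all}). The capacity itself has order $\log d$ when $N$ and $d$ are polynomially related. For the sum of symmetric correlated sources, a K\"orner--Marton source code followed by an ordinary MAC code is optimal in the same sense.
\end{itemize}
We do not claim exact equality at finite $d$. For other correlated sources we obtain only an upper bound, and our ensembles do not include deterministic classical channels.

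Sec.~\ref{sec:prelim} states the problem and Sec.~\ref{sec:idea} explains the argument. Sec.~\ref{sec:ptp} proves the property of random CQ-PTP channels on which it rests. Sec.~\ref{sec:sum} treats sums, and Sec.~\ref{sec:all} treats arbitrary functions.

\section{Preliminaries and Problem Statement}
\label{sec:prelim}

Logarithms are natural, $[K]=\{1,\dots,K\}$, and $H$ denotes both Shannon and von Neumann entropy. We underline tuples indexed by the senders. For $J\subseteq[K]$ we write $S_J=(S_j:j\in J)$, and $S_{-j}=S_{[K]\setminus\{j\}}$. Let $\varphi(t)=t\log t$.

A CQ-MAC with $K\ge2$ senders assigns a density operator $\rho_{\ux}$ on $\mathbb{C}^d$ to each $\ux$ in a finite set $\CX=\CX_1\times\dots\times\CX_K$. The sources $(S_1,\dots,S_K)$ are IID over time with a PMF $\WW$ of full support on finite alphabets of size at least two. We put
\[
h_j=H(S_j|S_{-j})>0,\qquad h_{\min}=\min_j h_j .
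\]
An $(n,k)$ code for a function $f$ consists of maps $e_j:\mathcal S_j^k\to\CX_j^n$ and a POVM on the $n$ outputs $Y^n$. The POVM estimates $F=(f(\underline S_t):t\in[k])$. The \emph{computation capacity} $\kappa(f)$ is the supremum of $\lim k/n$ over sequences of codes with $n\to\infty$ and vanishing average block error probability. Along any such sequence, Fano's inequality and data processing give
\begin{equation}
H(F|Y^n)=o(n). \label{eq:fano}
\end{equation}
We call $f$ \emph{reduced} if, for each $j$, the functions $f(s_j,\cdot)$ of the remaining arguments are distinct for distinct $s_j$. We call it \emph{cancellative} if, for each $j$, the pair $(f(\underline s),s_{-j})$ determines $s_j$. Sums over a field or over the integers are cancellative.

For the sum of independent uniform sources on $\mathbb F_q$, the \emph{message-sum capacity} is $C_\oplus=\kappa(f)\log q$. The definition in \cite{APP21} allows any PMF on the messages. This makes no difference: add independent uniform shifts to the messages, and then fix the best shifts. The same device lets an ordinary MAC code carry dependent messages.

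By \cite{Win01}, the capacity region $\mathscr C$ for decoding all messages is the compact set of tuples satisfying
\[
\sum_{j\in J}R_j\le I(X_J;Y|X_{J^c},Q)\qquad\text{for all }J\subseteq[K],
\]
for some $p_Q\prod_jp_{X_j|Q}$. The cut-set bound on $C_\oplus$ is $\max\min_jI(X_j;Y|X_{-j},Q)$, maximized over the same PMFs. Define
\[
\ksep=\max\{\kappa:(\kappa h_1,\dots,\kappa h_K)\in\mathscr C\}.
\]
We have $\kappa(f)\ge\ksep$ in the following two cases.
\begin{itemize}
\item[(S1)] The sources are independent. Each is compressed to rate $h_j$ and the receiver decodes them all.
\item[(S2)] The function is the sum over $\mathbb F_q$, and this sum is independent of $S_{-j}$ for each $j$. Then every $h_j$ equals the entropy of the sum, and the receiver decodes all the K\"orner--Marton indices \cite{KM79}. The doubly symmetric binary source is an example.
\end{itemize}

We consider three ensembles. In each, the states belonging to different elements of $\CX$ are independent.
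\begin{itemize}
\item[(E1)] The state is $GG^\dagger/\tr GG^\dagger$, where $G$ is a $d\times\lceil\lambda d\rceil$ matrix of IID standard complex Gaussians and $\lambda>0$ is fixed. For $\lambda=1$ this is normalized Lebesgue measure on the density operators \cite{ZS01}.
\item[(E2)] The state is a uniformly random PMF on $d$ classical outputs.
\item[(E3)] The state is $\Pi/r$, where $\Pi$ projects onto a uniformly random $r$-dimensional subspace. For $r=1$ this is a uniformly random pure state.
\end{itemize}
The states are drawn once. The same states occur at every channel use, and the code may depend on them.

\section{The Central Idea}
\label{sec:idea}

Take two senders and any code that conveys $M_1\oplus M_2$. Fix $s$ and $m_2$, and compare the PTP codebooks
\[
m\mapsto\bigl(e_1(m),e_2(s\ominus m)\bigr)\qquad\text{and}\qquad m\mapsto\bigl(e_1(m),e_2(m_2)\bigr).
\]
The first is what remains to be decoded once the receiver has learned that the sum is $s$. The second is decodable for typical $m_2$, since the receiver can find the sum and subtract $m_2$.

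The second codebook is obtained from the first by overwriting the second component of each letter. This merges some of the joint inputs. If merging cannot increase the information in the output, then the first codebook is decodable as well. The receiver then recovers both messages, and computing the sum has saved nothing.

On an adder channel merging can increase the information, because the whole first codebook may produce a single output word. Suppose instead that a classical channel treats all joint inputs alike. Its mutual information is then a symmetric concave function of the input PMF, and merging can only decrease it. A random channel has this symmetry approximately.

Quantum outputs add a difficulty. To handle long blocks we must condition on the other outputs, so the input PMF is replaced by a family of noncommuting positive operators. The argument from symmetry and concavity no longer applies. Nor can we simply compare overlaps, since increasing all overlaps in an ensemble can increase its entropy \cite{JS00}. In Sec.~\ref{sec:ptp} we prove the merging inequality for freely independent states. We then transfer it to random states, uniformly in the dimension of the conditioning system.

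For a function that is not cancellative, the first codebook is no longer indexed by one sender's data. Sec.~\ref{sec:all} therefore uses a second argument. It shows that, when the states overlap little, anything the receiver can decode is almost determined by the inputs at a subset of the times, and these inputs have entropy not much above the channel's capacity.

\section{Merging Inputs of a Random CQ-PTP}
\label{sec:ptp}

In this section $(\rho_x:x\in\CX)$ is any CQ-PTP channel. A CQ-MAC is one such channel, with input $\ux$.

\begin{definition}
Given a random input $X^n$ and maps $\phi_1,\dots,\phi_n:\CX\to\CX$, let $Y^n$ be the output for $X^n$, and let $\tilde Y^n$ be the output for $(\phi_i(X_i):i\in[n])$. The \emph{merging defect} $\Delta$ is the least number such that
\[
I(X^n;\tilde Y^n)\le I(X^n;Y^n)+n\Delta
\]
for all $n$, all $X^n$ and all such maps.
\end{definition}

An \emph{operator PMF} is a family $\omega=(\omega_x:x\in\CX)$ of positive semidefinite operators on a finite-dimensional space $B$, such that $\bar\omega=\sum_x\omega_x$ has trace one. We may assume that $\bar\omega$ is invertible. Write $(\phi\omega)_{x'}=\sum_{x:\phi(x)=x'}\omega_x$. Let $\mathcal I(\omega)$ be the value of $I(X;Y|B)$ in the state $\sum_x|x\rangle\langle x|\otimes\omega_x\otimes\rho_x$.

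The following step is the usual one for comparing two channels \cite{KM77}.

\begin{lemma}
\label{lem:hybrid}
$\Delta\le\sup_{\omega,\phi}[\mathcal I(\phi\omega)-\mathcal I(\omega)]$. For a classical channel it suffices to take the supremum over ordinary PMFs.
\end{lemma}
\begin{proof}
Put $B_i=(\tilde Y_{<i},Y_{>i})$. Changing one output at a time gives
\[
I(X^n;\tilde Y^n)-I(X^n;Y^n)=\sum_i\bigl[I(X^n;\tilde Y_i|B_i)-I(X^n;Y_i|B_i)\bigr].
\]
Now $I(X^n;Y_i|B_i)=H(Y_i|B_i)-\EE H(\rho_{X_i})=\mathcal I(\omega)$, where $\omega$ describes the state of $(X_i,B_i)$. Likewise $I(X^n;\tilde Y_i|B_i)=\mathcal I(\phi_i\omega)$. If $B_i$ is classical, condition on its value.
\end{proof}

To compare matrices with their large-dimension limit, let $W=(W_x:x\in\CX)$ be positive elements of a von Neumann algebra with a faithful normal tracial state $\tau$, with $\tau(W_x)=1$. Define
\[
A=\sum_x\omega_x\otimes W_x,\qquad \TT=\tr\otimes\,\tau,\qquad \Phi_W(\omega)=\TT\varphi(A)-\tr\varphi(\bar\omega).
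\]
For $W_x=d\rho_x$ and $\tau=d^{-1}\tr$ we have $H(Y|B)=\log d-\Phi_W(\omega)$. Hence
\begin{equation}
\mathcal I(\omega)=\sum_x\tr(\omega_x)\,\tau\varphi(W_x)-\Phi_W(\omega). \label{eq:IPhi}
\end{equation}
As $Z\to\infty$, we have $\int_0^Z\log(z+a)\,dz=Z\log Z-Z+a(1+\log Z)-\varphi(a)+o(1)$, uniformly for bounded $a\ge0$. Since $\TT A=\tr\bar\omega$, it follows that
\begin{equation}
\Phi_W(\omega)=\int_0^\infty\bigl[\tr\log(z+\bar\omega)-\TT\log(z+A)\bigr]\,dz. \label{eq:integral}
\end{equation}

Let $W^\circ$ be a freely independent family whose members have $m$-th free cumulant $\lambda^{1-m}$. This is the Marchenko--Pastur law with mean one. It satisfies \cite{Page93}
\begin{equation}
\tau\varphi(W^\circ_x)=s(\lambda):=\begin{cases}1/(2\lambda)&\text{if }\lambda\ge1,\\ \lambda/2-\log\lambda&\text{if }\lambda\le1.\end{cases} \label{eq:page}
\end{equation}

\begin{lemma}
\label{lem:free}
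$\Phi_{W^\circ}(\phi\omega)\ge\Phi_{W^\circ}(\omega)$ for every operator PMF $\omega$ and every map $\phi$.
\end{lemma}
\begin{proof}
For $z>0$ and a positive definite operator $b$ on $B$, let
\[
\Psi_z(b)=z\tr b-\log\det b-\dim B+\lambda\sum_x\log\det\bigl(1+b^{1/2}\omega_xb^{1/2}/\lambda\bigr).
\]
We first prove that
\begin{equation}
\TT\log(z+A)=\min_{b>0}\Psi_z(b). \label{eq:var}
\end{equation}
Related formulas are known for other matrix models \cite{HLN07,MaiS24}.

\medskip\noindent\textit{A critical point.} Put $b(z)=(\mathrm{id}\otimes\tau)(z+A)^{-1}$, which is positive definite. For large $z$, the operator-valued $R$-transform identity \cite[Ch.~9]{MS17} states that $b=b(z)$ satisfies
\[
b^{-1}=z+\sum_{m\ge1}(-1)^{m-1}\sum_{x_1,\dots,x_m}\mathsf k_m(W^\circ_{x_1},\dots,W^\circ_{x_m})\,\omega_{x_1}b\,\omega_{x_2}\cdots b\,\omega_{x_m},
\]
where the $\mathsf k_m$ are free cumulants. Mixed cumulants of free elements vanish. Summing the geometric series gives
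\begin{equation}
b^{-1}=z+\sum_x\omega_x(1+b\,\omega_x/\lambda)^{-1}. \label{eq:dyson}
\end{equation}
The operator $b\,\omega_x$ has nonnegative spectrum, so both sides are real analytic on $z>0$. Thus \eqref{eq:dyson} holds for all $z>0$. It says exactly that the gradient of $\Psi_z$ vanishes at $b(z)$.

\medskip\noindent\textit{It is the minimum.} Every positive definite operator lies on a curve $b_t=b(z)^{1/2}e^{tQ}b(z)^{1/2}$ with $Q$ Hermitian. Along this curve, $\tr b_t$ is convex in $t$ and $\log\det b_t$ is affine. For $P\ge0$, expand $\det(1+e^{tQ}P)$ into principal minors in an eigenbasis of $Q$. The result is a nonnegative combination of exponentials in $t$, so its logarithm is convex. Hence $\Psi_z(b_t)$ is convex, with zero derivative at $t=0$, and $b(z)$ is a global minimizer.

\medskip\noindent\textit{Its value.} Because $b(z)$ is critical,
\[
\frac{d}{dz}\Psi_z(b(z))=\tr b(z)=\frac{d}{dz}\TT\log(z+A).
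\]
As $z\to\infty$ we have $b(z)=z^{-1}+O(z^{-2})$, so both functions equal $\dim B\,\log z+o(1)$. This proves \eqref{eq:var}.

\medskip
Finally, $\det(1+P_1+P_2)\le\det(1+P_1)\det(1+P_2)$ for $P_1,P_2\ge0$. Replacing $\omega$ by $\phi\omega$ therefore does not increase $\Psi_z(b)$ for any $b$. It leaves $\bar\omega$ unchanged. The lemma follows from \eqref{eq:var} and \eqref{eq:integral}.
\end{proof}

Define
\begin{equation}
\chi(m)=s(\lambda)-s(m\lambda)\ \text{ for (E1)},\qquad \chi(m)=1+\log m-\sum_{i=1}^m\frac1i\ \text{ for (E2)}. \label{eq:chi}
\end{equation}

\begin{theorem}
\label{thm:ptp}
Let $d\to\infty$. Draw the channel from (E1) with $\log|\CX|=o(\log d)$, or from (E2) with $\CX$ fixed. For every $\eta>0$, the following hold with probability tending to one.
\begin{itemize}
\item[(i)] $\Delta\le\eta$.
\item[(ii)] For every $m$, every PMF supported on $m$ inputs has $I(X;Y)\le\chi(m)+\eta$, and the uniform PMF on any $m$ inputs has $I(X;Y)\ge\chi(m)-\eta$.
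\end{itemize}
\end{theorem}
\begin{proof}
\textit{Ensemble (E1).} Let $V_x=G_xG_x^\dagger/\lceil\lambda d\rceil$, so that $W_x=d\rho_x=V_x/\tau(V_x)$. We use two standard facts about independent Wishart matrices. First, the normalized trace of a word of length $m$ in the $V_x$ has variance $O(d^{-2})$, and its mean is within $O(d^{-1})$ of the trace of the same word in $W^\circ$. The constants depend only on $m$ and $\lambda$ \cite{MN04}. Second, $\|V_x\|$ is bounded by a constant depending on $\lambda$, except with probability exponentially small in $d$ \cite[Sec.~4.4]{Ver18}.

Fix $m$. There are $d^{o(1)}$ words of length at most $m$. By Chebyshev's inequality and a union bound, with probability tending to one, all mixed moments of $W$ and $W^\circ$ up to order $m$ differ by $O(d^{-1/2})$. Also, all members of both families have norm at most a constant $L=L(\lambda)$.

Apply Lemma~\ref{lem:moments} of Appendix~\ref{app:moments} with $\epsilon=\eta/8$. Since $|\CX|^md^{-1/2}\to0$, we obtain, with probability tending to one,
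\begin{equation}
|\Phi_W(\omega)-\Phi_{W^\circ}(\omega)|\le\eta/4\qquad\text{for all }B\text{ and all }\omega. \label{eq:uniform}
\end{equation}
Taking $\omega$ to be a point mass gives $|\tau\varphi(W_x)-s(\lambda)|\le\eta/4$. By \eqref{eq:IPhi}, $\mathcal I(\omega)$ is therefore always within $\eta/2$ of $s(\lambda)-\Phi_{W^\circ}(\omega)$. Lemmas~\ref{lem:hybrid} and~\ref{lem:free} give (i).

On ordinary PMFs, $\Phi_{W^\circ}$ is symmetric and convex. Among PMFs on $m$ given inputs it is therefore smallest at the uniform one. The average of $m$ members of $W^\circ$ has the Marchenko--Pastur law with parameter $m\lambda$, because free cumulants add. The smallest value is thus $s(m\lambda)$, which gives (ii).

\medskip\noindent\textit{Ensemble (E2).} Write $\rho_x(y)=\xi_{xy}/\sum_{y'}\xi_{xy'}$, with IID unit exponentials $\xi_{xy}$. Apply the uniform law of large numbers to $d^{-1}\sum_y\varphi(\sum_xa_x\xi_{xy})$, for $a\in[0,2]^{\CX}$. It shows that $\mathcal I(p)$ converges in probability, uniformly in the PMF $p$, to
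\[
\EE\varphi(\xi_{11})-\EE\varphi\Bigl(\sum_xp_x\xi_{x1}\Bigr).
\]
This limit is symmetric and concave in $p$, and $\phi p$ majorizes $p$. Lemma~\ref{lem:hybrid} gives (i). On $m$ inputs the limit is largest at the uniform PMF, where the gamma integral evaluates it to $\chi(m)$. This gives (ii).
\end{proof}

\section{Decoding Sum over a Random CQ-MAC}
\label{sec:sum}

We now turn the comparison of Sec.~\ref{sec:idea} into a converse for any number of senders.

\begin{prop}
\label{prop:sum}
For every CQ-MAC, all independent sources and every cancellative $f$,
\[
\ksep\le\kappa(f)\le\ksep+\Delta/h_{\min}.
\]
\end{prop}
\begin{proof}
The lower bound is (S1). For the upper bound, take a sequence of codes with vanishing error and $k/n\to\kappa$. In this proof $S_j$ denotes the whole source block. For nonempty $J\subseteq[K]$ put
\[
E_J=H(S_J|Y^n,S_{J^c}).
\]
Since $f$ is cancellative, $E_{\{j\}}\le H(F|Y^n)$. We claim that, for $j\notin J$,
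\begin{equation}
E_{J\cup\{j\}}\le E_J+n\Delta+H(F|Y^n). \label{eq:step}
\end{equation}

Let $O=[K]\setminus(J\cup\{j\})$ and $V=(F,S_O)$. Given $V$, the block $S_j$ is a function of $S_J$. Therefore
\[
E_{J\cup\{j\}}\le H(F|Y^n)+H(S_J|Y^n,V).
\]
Let $\tilde S_j$ be an independent copy of $S_j$. Let $\tilde Y^n$ be the output when sender $j$ encodes $\tilde S_j$ and the other senders act as before.

Fix the values of $V$ and $\tilde S_j$. The original input is now a function of $S_J$. The new input is obtained from it by fixed letterwise maps, which overwrite component $j$ with the letters of $e_j(\tilde S_j)$. Applying the definition of $\Delta$ and averaging, we get
\[
I(S_J;\tilde Y^n|V,\tilde S_j)\le I(S_J;Y^n|V)+n\Delta .
\]
Since $H(S_J|V,\tilde S_j)=H(S_J|V)$, this gives
\[
H(S_J|Y^n,V)\le H(S_J|\tilde Y^n,V,\tilde S_j)+n\Delta\le H(S_J|\tilde Y^n,S_O,\tilde S_j)+n\Delta=E_J+n\Delta .
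\]
The last equality holds because the sources are independent. This proves \eqref{eq:step}.

By induction and \eqref{eq:fano}, $E_J\le|J|n\Delta+o(n)$. Subadditivity of entropy then yields, for every $J$,
\[
k\sum_{j\in J}h_j=I(S_J;Y^n|S_{J^c})+E_J\le\sum_{i=1}^nI(X_{J,i};Y_i|X_{J^c,i})+|J|n\Delta+o(n).
\]
The inputs at each time are independent across senders. Take $Q$ uniform on $[n]$ and let $n\to\infty$. If $\kappa'=\kappa-\Delta/h_{\min}$ is nonnegative, we conclude that $(\kappa'h_1,\dots,\kappa'h_K)\in\mathscr C$. Hence $\kappa'\le\ksep$.
\end{proof}

Combining this with Sec.~\ref{sec:ptp} gives our main result on sums.

\begin{theorem}
\label{thm:sum}
Fix $K$, independent sources and a cancellative $f$. Let each sender have $N\ge2$ inputs and let $d\to\infty$. Draw the CQ-MAC from (E1) with $\log N=o(\log d)$, or from (E2) with $N$ fixed. Then both $\kappa(f)$ and $\ksep$ equal
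\[
\min_{\emptyset\ne J\subseteq[K]}\frac{\chi(N^{|J|})}{\sum_{j\in J}H(S_j)}+o(1),
\]
where $\chi$ is given by \eqref{eq:chi} and $o(1)$ tends to zero in probability. In particular, under Lebesgue measure ((E1) with $\lambda=1$) and for any fixed field,
\begin{equation}
C_\oplus=\frac{1-N^{-K}}{2K}+o(1), \label{eq:main}
\end{equation}
while the cut-set bound equals $(1-N^{-1})/2+o(1)$.
\end{theorem}
\begin{proof}
Apply Thm.~\ref{thm:ptp} with $|\CX|=N^K$. Part (i) and Proposition~\ref{prop:sum} give $\kappa(f)=\ksep+o(1)$. Once $X_{J^c}$ and $Q$ are fixed, the joint input ranges over $N^{|J|}$ values. By part (ii), $I(X_J;Y|X_{J^c},Q)\le\chi(N^{|J|})+o(1)$ for all input PMFs, and uniform inputs attain these bounds within $o(1)$ for all $J$ at once. This evaluates $\ksep$ and the cut-set bound. For $\lambda=1$ we have $\chi(m)=(1-1/m)/2$, and $(1-N^{-j})/j$ decreases in $j$. This gives \eqref{eq:main}.
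\end{proof}

\begin{example}
Take $K=N=q=2$ and Lebesgue measure. The cut-set bound tends to $1/4$. Coset codes applied directly to uniform inputs achieve $I(X_1\oplus X_2;Y)$ \cite{APP21,HV21}, which tends to $\chi(4)-\chi(2)=1/8$. The capacity tends to $3/16$, and ordinary MAC codes attain this limit.
\end{example}

\begin{example}
Some restriction on $N$ is necessary. Fix $K=2$ and $d=q$, use Lebesgue measure, and let $N\to\infty$. The table of states contains $\lfloor N/q\rfloor$ disjoint $q\times q$ subtables. For any $\epsilon>0$, each has a fixed positive probability of being within $\epsilon$ of the noiseless adder over $\mathbb F_q$, so with high probability one of them is. Coset codes on that subtable give $C_\oplus\to\log q$. Decoding both messages permits at most $\frac12\log q$.
\end{example}

\section{Decoding Arbitrary Functions over a Random CQ-MAC}
\label{sec:all}

We now allow any reduced $f$ and correlated sources. For a CQ-MAC define
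\[
\Gamma=\max_{p_{\uX}}I(\uX;Y),\qquad \mu=\max_{\ux\ne\ux'}\tr\sqrt{\rho_{\ux}}\sqrt{\rho_{\ux'}},\qquad \delta=\log\bigl(2+2\mu e^{\Gamma}\bigr),
\]
where the first maximum is over all joint PMFs. The bounds below are useful when $\delta$ is much smaller than $\Gamma$.

The next lemma is a quantum form of an inequality of Kolchinsky and Tracey \cite{KT17}. It refines the cutoff rate bound \cite{Hol00}.

\begin{lemma}
\label{lem:affinity}
For every finite ensemble $\{p_m,\sigma_m\}$, the Holevo information is at least
\[
-\sum_mp_m\log\sum_{m'}p_{m'}\tr\sqrt{\sigma_m}\sqrt{\sigma_{m'}} .
\]
\end{lemma}
\begin{proof}
By continuity, assume that the states are invertible. Put $\bar\sigma=\sum_mp_m\sigma_m$ and $P=\sum_mp_m\sqrt{\sigma_m}$. The Golden--Thompson inequality and the Gibbs variational principle give
\[
\log\tr(\sqrt{\sigma_m}P)\ge\log\tr\exp\bigl(\tfrac12\log\sigma_m+\log P\bigr)\ge\tr(\sigma_m\log P)+\tfrac12H(\sigma_m).
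\]
Joint convexity of relative entropy gives $D(\bar\sigma\|P)\le\sum_mp_mD(\sigma_m\|\sqrt{\sigma_m})$, that is,
\[
\tr(\bar\sigma\log P)\ge-H(\bar\sigma)+\tfrac12\sum_mp_mH(\sigma_m).
\]
Average the first display over $m$ and insert the second.
\end{proof}

\begin{lemma}
\label{lem:subset}
Let $F$ be any finite random variable jointly distributed with the input $\uX^n$. There is a subset $T\subseteq[n]$, chosen as a function of $(F,\uX^n)$, such that $Z=(T,\uX_T)$ satisfies
\[
H(Z)\le n\Gamma+n\delta+H(F|Y^n)\qquad\text{and}\qquad H(F|Z)\le n\delta+H(F|Y^n).
\]
\end{lemma}
\begin{proof}
For a fixed set $T$, let $p(\ux_T|F)$ be the conditional PMF of the inputs at the times in $T$. Group the words $\ux'^n$ by the set of times at which they agree with $\ux^n$. This gives
\begin{align*}
\sum_{\ux'^n}p(\ux'^n|F)\tr\sqrt{\rho_{\ux^n}}\sqrt{\rho_{\ux'^n}}
&\le\sum_{T\subseteq[n]}\mu^{|T^c|}\,p(\ux_T|F)\\
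&\le(1+\mu e^\Gamma)^n\max_Te^{-\Gamma|T^c|}\,p(\ux_T|F).
\end{align*}
Let $T$ attain the maximum for $(F,\uX^n)$. By Gibbs' inequality,
\[
\EE[-\log p(\uX_T|F)]\ge H(\uX_T|T,F)\ge H(Z|F)-n\log2 .
\]
Lemma~\ref{lem:affinity}, applied for each value of $F$, therefore gives
\[
I(\uX^n;Y^n|F)\ge H(Z|F)+\Gamma\,\EE|T^c|-n\delta .
\]
Add $I(F;Y^n)=H(F)-H(F|Y^n)$ to both sides. The output depends on $F$ only through the input, so
\begin{equation}
H(F,Z)+\Gamma\,\EE|T^c|\le I(\uX^n;Y^n)+n\delta+H(F|Y^n). \label{eq:subset}
\end{equation}
The first claim follows from $I(\uX^n;Y^n)\le n\Gamma$. Given $Z$, the outputs at the times in $T$ are in fixed states. Hence
\[
I(\uX^n;Y^n)\le H(Z)+I(\uX^n;Y^n|Z)\le H(Z)+\Gamma\,\EE|T^c| .
\]
Substituting this into \eqref{eq:subset} gives the second claim.
\end{proof}

The variable $Z$ resembles a set of messages sent over separate noiseless links. The difference is that $T$ may depend on all the sources. Its entropy is at most $n\log2$, and Appendix~\ref{app:source} bounds the effect of this dependence.

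\begin{prop}
\label{prop:all}
Let $f$ be reduced and let $\WW$ have full support. There is a constant $c$, depending only on $(\WW,f)$, such that every CQ-MAC satisfies
\[
\kappa(f)\sum_{j=1}^Kh_j\le\Gamma+c\,\delta\log(2+\Gamma)\qquad\text{and}\qquad\kappa(f)\,h_j\le\log|\CX_j|\quad(j\in[K]).
\]
\end{prop}
\begin{proof}
Take codes with vanishing error and $k/n\to\kappa>0$. Let $Z=(T,\uX_T)$ be as in Lemma~\ref{lem:subset}, and put $Z_j=(T,X_{j,T})$.

The pair $(Z_j,S_{-j}^k)$ determines $Z$. So \eqref{eq:fano} and Lemma~\ref{lem:subset} give $H(F|Z_j,S_{-j}^k)\le n\delta+o(n)$. The pair $(T,S_j^k)$ determines $Z_j$. So $I(Z_j;S_{-j}^k|S_j^k)\le n\log2\le n\delta$. For large $n$, Lemma~\ref{lem:source} of Appendix~\ref{app:source} thus applies with $k\epsilon=3n\delta$. Since $3\delta\ge1$, it gives
\[
H(S_j^k|Z_j,S_{-j}^k)\le3c_0\,n\delta\log(2+k/n).
\]
By the chain rule,
\begin{align*}
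H(Z)&\ge\sum_jH(X_{j,T}|T,S_{-j}^k)=\sum_j\bigl[H(S_j^k|T,S_{-j}^k)-H(S_j^k|Z_j,S_{-j}^k)\bigr]\\
&\ge k\sum_jh_j-Kn\log2-3Kc_0\,n\delta\log(2+k/n).
\end{align*}
Compare this with the upper bound on $H(Z)$ and let $n\to\infty$. We obtain
\[
\kappa\sum_jh_j\le\Gamma+c_1\delta\log(2+\kappa),
\]
with $c_1$ depending only on $(\WW,f)$. Now $\delta\le\Gamma+\log4$ and $\log(2+\kappa)\le\sqrt{2+\kappa}$. The last display therefore implies $\sqrt{2+\kappa}\le c_2(2+\Gamma)$. Substituting this back proves the first bound.

For the second bound, apply Lemma~\ref{lem:source} to the codeword $X_j^n$. It is a function of $S_j^k$, and $H(F|X_j^n,S_{-j}^k)\le H(F|Y^n)=o(n)$ by data processing. Hence $kh_j\le H(X_j^n)+o(n)\le n\log|\CX_j|+o(n)$.
\end{proof}

\begin{theorem}
\label{thm:all}
Let each sender have $N\ge2$ inputs, and draw the CQ-MAC from (E3) with $M:=d/r\ge2$. With probability at least $1-1/M$, the following holds simultaneously for all sources of full support and all reduced $f$. Put
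\[
\kappa^*=\min\left\{\frac{\log M}{\sum_jh_j},\ \frac{\log N}{\max_jh_j}\right\}.
\]
Then, with $c$ depending only on $(\WW,f)$,
\[
\kappa(f)\le\kappa^*+c\,(\log\log NM)^2\qquad\text{and}\qquad\ksep\ge\kappa^*-c\log\log NM .
\]
Consequently, for fixed $(\WW,f)$ in case (S1) or (S2), both $\kappa(f)$ and $\ksep$ equal $(1+o(1))\kappa^*$ whenever $\log\min(N,M)/(\log\log NM)^2\to\infty$.
\end{theorem}
\begin{proof}
Every state has entropy $\log r$, so $\Gamma\le\log M$. Take independent uniformly random orthonormal $r$-frames $(u_a)$ and $(v_b)$ spanning the supports of two states $\rho,\rho'$. Then
\[
M\tr\sqrt\rho\sqrt{\rho'}=\frac1{r^2}\sum_{a,b}d\,|\langle u_a|v_b\rangle|^2 .
\]
Each variable $\zeta=d|\langle u_a|v_b\rangle|^2$ has moments $\EE\zeta^m=d^m/\binom{d+m-1}{m}\le m!$, so $\EE e^{\zeta/2}\le2$. By convexity the same bound holds for their average. Put $t=2\log(N^{2K}M)$. There are fewer than $N^{2K}/2$ pairs of states. Markov's inequality and a union bound give $\mu\le t/M$ with probability at least $1-1/M$.

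On this event $\delta\le\log(2+2t)$, and Proposition~\ref{prop:all} gives the upper bound. For uniform inputs and nonempty $J$, Lemma~\ref{lem:affinity} gives
\begin{equation}
I(X_J;Y|X_{J^c})\ge-\log\bigl(N^{-|J|}+\mu\bigr)\ge\min\{|J|\log N,\log M\}-\log(1+t). \label{eq:lower}
\end{equation}
Hence $\ksep\ge\kappa^*-\log(1+t)/h_{\min}$. The final assertion follows from $\kappa(f)\ge\ksep$.
\end{proof}

For pure states with $N=d$, the message-sum capacity is thus $(1+o(1))K^{-1}\log d$ with high probability. By \eqref{eq:lower}, the cut-set bound is $(1+o(1))\log d$.

\begin{example}
Proposition~\ref{prop:all} also applies to explicit channels, including algebraic ones. Let $d$ be an odd prime, let $\CX_1=\CX_2=\mathbb F_d$, and let the output be the pure state
\[
\frac1{\sqrt d}\sum_{y\in\mathbb F_d}e^{2\pi\mathrm i(x_1y^2+x_2y)/d}\,|y\rangle .
\]
Gauss sums give $\mu=1/d$. Also $\Gamma=\log d$, so $\delta=\log4$. Proposition~\ref{prop:all} and the first inequality in \eqref{eq:lower} show that every fixed reduced function of two independent sources has
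\[
\kappa(f)=\frac{\log d}{H(S_1)+H(S_2)}+O(\log\log d).
\]
For the OR of two independent uniform bits, the capacity is $\frac12\log_2d+O(\log\log d)$. No embedding in a field, and no other code, improves the leading term over sending both bits.
\end{example}

\appendices

\section{Moments Control the Conditional Entropy}
\label{app:moments}

The constants in the following lemma do not depend on $\dim B$. This is what lets Thm.~\ref{thm:ptp} hold for all block lengths at once.

\begin{lemma}
\label{lem:moments}
For all $L\ge2$ and $\epsilon>0$ there are $m$ and $C$ with the following property. Let $W$ and $W'$ be families as in Sec.~\ref{sec:ptp}, with all norms at most $L$. Suppose that the centered moments $\tau\bigl((W_{x_1}-1)\cdots(W_{x_l}-1)\bigr)$ differ from those of $W'$ by at most $\beta$ whenever $l\le m$. Then every operator PMF satisfies
\[
|\Phi_W(\omega)-\Phi_{W'}(\omega)|\le\epsilon+C|\CX|^m\beta .
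\]
\end{lemma}
\begin{proof}
For $z>0$ put
\[
P_{x,z}=(z+\bar\omega)^{-1/2}\omega_x(z+\bar\omega)^{-1/2},\qquad P_z=\sum_xP_{x,z},\qquad\Theta_z=\sum_xP_{x,z}\otimes(W_x-1).
\]
Then $P_z=\bar\omega(z+\bar\omega)^{-1}\le1$, and
\begin{equation}
\int_0^\infty\tr P_z^2\,dz=\tr\bar\omega=1. \label{eq:mass}
\end{equation}
Multiplicativity of the Fuglede--Kadison determinant \cite{FK52} gives $\TT\log(z+A)=\tr\log(z+\bar\omega)+\TT\log(1+\Theta_z)$. Also $\TT\Theta_z=0$. With $\psi(t)=t-\log(1+t)\ge0$, equation \eqref{eq:integral} becomes
\begin{equation}
\Phi_W(\omega)=\int_0^\infty\TT\psi(\Theta_z)\,dz. \label{eq:psi}
\end{equation}

\noindent\textit{Removing the singularity of $\psi$.} Equation \eqref{eq:psi} gives $\Phi_W\ge0$. Since $A\le L\bar\omega\otimes1$, operator monotonicity of the logarithm gives $\Phi_W\le\log L$. For $\theta\in(0,1)$ let $W^\theta_x=(1-\theta)W_x+\theta$. This replaces $A$ by $(1-\theta)A+\theta\,\bar\omega\otimes1$. Operator monotonicity of the logarithm and convexity of $\TT\varphi$ give, respectively, the two sides of
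\[
(1-\theta)\Phi_W-h_b(\theta)\le\Phi_{W^\theta}\le(1-\theta)\Phi_W,
\]
where $h_b$ is the binary entropy. Choose $\theta$ so that $\theta\log L+h_b(\theta)\le\epsilon/4$. The replacement then changes each of $\Phi_W$ and $\Phi_{W'}$ by at most $\epsilon/4$. It multiplies centered moments of order $l$ by $(1-\theta)^l$. It therefore suffices to prove the bound with $\epsilon/2$ for families between $\theta$ and $L$.

\medskip\noindent\textit{Polynomial approximation.} The spectrum of $\Theta_z$ now lies in $[\theta-1,L-1]$. On this interval $\psi(t)/t^2$ is continuous. Choose a polynomial, depending only on $L$ and $\epsilon$, such that
\[
\Bigl|\psi(t)-\sum_{l=2}^ma_lt^l\Bigr|\le\frac{\epsilon\,t^2}{4L^2}
\]
on the interval. The two operators $LP_z\otimes1\pm\Theta_z$ are positive, so their product has nonnegative trace. Thus $\TT\Theta_z^2\le L^2\tr P_z^2$. By \eqref{eq:mass} and \eqref{eq:psi}, $\Phi_W(\omega)$ is within $\epsilon/4$ of
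\[
\sum_{l=2}^ma_l\sum_{x_1,\dots,x_l}\left[\int_0^\infty\tr(P_{x_1,z}\cdots P_{x_l,z})\,dz\right]\tau\bigl((W_{x_1}-1)\cdots(W_{x_l}-1)\bigr).
\]
The same holds for $W'$, with the same brackets. Since $0\le P_{x,z}\le P_z\le1$, H\"older's inequality gives $|\tr(P_{x_1,z}\cdots P_{x_l,z})|\le\tr P_z^2$ for $l\ge2$. By \eqref{eq:mass}, every bracket has modulus at most one. The lemma follows with $C=\sum_l|a_l|$.
\end{proof}

\section{Recovering a Source from the Function}
\label{app:source}

For sources of full support and a reduced function, a sender's message must reveal its source to a decoder that knows the other sources and computes $f$ \cite{HK87}. We need a version in which the message may depend slightly on those other sources. The single-letterization follows the treatment of approximate Markov chains by Tyagi and Watanabe \cite{TW20}.

\begin{lemma}
\label{lem:source}
Let $f$ be reduced and let $\WW$ have full support. There is a constant $c_0=c_0(\WW,f)$ such that, for all $j$, $k$, $\epsilon>0$ and every finite random variable $Z$,
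\[
I(Z;S_{-j}^k|S_j^k)+H(F|Z,S_{-j}^k)\le k\epsilon\quad\Longrightarrow\quad H(S_j^k|Z,S_{-j}^k)\le c_0\,k\epsilon\log(2+1/\epsilon).
\]
\end{lemma}
\begin{proof}
Write $U=S_j$, $V=S_{-j}$, $\alpha=I(Z;V^k|U^k)$ and $Z_t=(Z,U_{<t},V_{>t})$. The chain rule gives
\begin{equation}
kH(V|U)-\alpha=H(V^k|U^k,Z)\le\sum_tH(V_t|U_t,Z_t)\le kH(V|U). \label{eq:markov}
\end{equation}
In particular, $\sum_tI(V_t;Z_t|U_t)\le\alpha$. Telescoping the entropies $H(U_{\le t},V_{>t}|Z)$ gives
\[
\sum_t\bigl[H(U_t|V_t,Z_t)-H(V_t|U_t,Z_t)\bigr]=H(U^k|V^k,Z)-H(V^k|U^k,Z).
\]
Together with \eqref{eq:markov}, this yields
\[
\sum_tI(U_t;V_{<t}|V_t,Z_t)=\sum_tH(U_t|V_t,Z_t)-H(U^k|V^k,Z)\le\alpha .
\]
Since $F_t=f(U_t,V_t)$, it follows that
\[
\sum_tH(F_t|V_t,Z_t)\le\alpha+\sum_tH(F_t|V^k,Z,U_{<t})\le\alpha+H(F|V^k,Z)\le k\epsilon .
\]
Now let $t$ be uniform on $[k]$, and put $\bar Z=(t,Z_t)$ and $(U,V)=(U_t,V_t)$. Their joint law $P$ satisfies
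\[
I(V;\bar Z|U)\le\epsilon,\qquad H(f(U,V)|V,\bar Z)\le\epsilon,\qquad H(U^k|V^k,Z)\le kH(U|\bar Z).
\]

Let $g(\bar Z,V)$ be a most likely value of $f(U,V)$, and let $\mathcal E$ be the event that it is wrong. Every PMF satisfies $1-\max p\le H(p)$, so $P(\mathcal E)\le\epsilon$. Put $P'=P_{\bar ZU}\WW_{V|U}$. Then $D(P\|P')=I(V;\bar Z|U)\le\epsilon$, and
\[
\Bigl(\sqrt{P'(\mathcal E)}-\sqrt{P(\mathcal E)}\Bigr)^2\le\sum\bigl(\sqrt{P'}-\sqrt P\bigr)^2\le D(P\|P').
\]
Hence $P'(\mathcal E)\le4\epsilon$. With $w=\min_{u,v}\WW(v|u)>0$, we conclude that the functions $g(\bar Z,\cdot)$ and $f(U,\cdot)$ differ with probability at most $4\epsilon/w$. Because $f$ is reduced, $f(U,\cdot)$ determines $U$. So $U$ can be guessed from $\bar Z$ with error probability at most $4\epsilon/w$. Fano's inequality gives $H(U|\bar Z)\le c_0\,\epsilon\log(2+1/\epsilon)$.
\end{proof}

\end{document}
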